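# TURNPIKE PHENOMENON AND ITS STABILITY FOR VON NEUMANN MODELS WITHOUT A LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the von Neumann growth model with finitely many processes. We assume only that every process has an input, every good can be produced, and the initial stock is strictly positive. Let $\alpha$ be the expansion factor. We show that, for some integer $k\ge0$, the sets of stocks reachable at time $T$, divided by $T^k\alpha^T$, are asymptotically quasi-periodic and do not tend to zero. Up to a small error on this scale, every reachable stock is obtained by a program which, outside a bounded number of initial and final periods, stays close to one of finitely many exponential polynomial trajectories. We also consider continuous, monotone, homogeneous objectives which are positive at a distinguished balanced stock. For them all nearly optimal programs have a weak turnpike property after an arbitrarily small initial fraction of the horizon, and a strong one if the turnpike set is a ray. Both properties are stable under small errors in the dynamics.

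2020 *Mathematics Subject Classification.* 49J53, 90C05, 91B62.

*Key words and phrases.* Disperse dynamical system, reachable set, turnpike, von Neumann model.

## 1. Introduction

In [10] J. von Neumann described an economy by finitely many production processes and proved that it has a balanced path of maximal growth. Dorfman, Samuelson and Solow [2] argued that this path also solves long planning problems: whatever the goal, it pays to move to the balanced path, follow it, and leave it shortly before the end. The classical turnpike theorems confirm this under additional hypotheses, such as strict convexity [11, 13], a Leontief structure [8, 9], or positivity of the equilibrium (see [7]). A. M. Rubinov [15] abstracted the model into the notion of a discrete disperse dynamical system. For such systems A. J. Zaslavski [19] obtained turnpike theorems, and their stability, in the presence of a coercive Lyapunov function. For recent developments in control theory see [16, 17].

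A general von Neumann model has no such function, even after its expansion factor $\alpha$ is normalized to one. A machine which reproduces itself and also makes a durable good already yields unbounded trajectories. The equilibrium prices then ignore the good which dominates the economy, and every balanced path is worse than the optimal one by an unbounded factor. When each process has a single input, this polynomial growth is understood through the theory of nonnegative matrices [14, 20]. That theory does not cover processes with several inputs and several outputs. We know of no earlier description of asymptotically optimal programs in the general case.

In the present paper we give such a description, under the standard conditions of [5] and for a strictly positive initial stock. The principle of [2] remains true once balanced paths $\alpha^tw$ are replaced by paths $\alpha^tP_t$, where $P$ is a polynomial with quasi-periodic coefficients (Theorem 2.3). This yields a Perron–Frobenius theorem for the reachable sets and the exact asymptotics of the optimal value (Theorem 2.2). Theorem 7.1 treats all nearly optimal programs of the perturbed model. It is the counterpart of Theorems 2.6 and 9.2 of [19].

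The main step is to average an arbitrary program with Cesàro means [3] whose order depends on the coordinate. These averages turn out to be the leading coefficients of an exact trajectory which can be reached from almost the same initial stock. We also use linear programming with a parameter near a limit [4, 18], price paths [7], the splitting of a linear system into controllable and autonomous parts [12], and Bochner–Fejér kernels [1]. Exponential polynomial trajectories appear in [6] as witnesses that a polyhedral relation has an infinite trajectory, a property recently shown to be decidable [21, 22]. Our question concerns optimality rather than existence.

## 2. Preliminaries

Inequalities between vectors are coordinatewise, $z\gg0$ means that all coordinates are positive, $\|z\|=\sum|z_i|$, and $\mathbf 1=(1,\dots,1)$. Let $A,B$ be nonnegative $n\times m$ matrices. Rows correspond to goods and columns to processes. Fix an initial stock $x\in R^n$. We assume throughout:

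(A1) $A$ has no zero column and $B$ has no zero row;

(A2) $x\gg0$.

The model is the disperse dynamical system generated by $a(z)=\{Bu:\ u\ge0,\ Au\le z\}$. Its expansion factor is
$$\alpha=\max\{\lambda:\ Bu\ge\lambda Au\text{ for some }u\ge0,\ u\ne0\}\in(0,\infty).$$
Replacing $B$ by $B/\alpha$ multiplies the state at time $t$ by $\alpha^{-t}$. We therefore assume that $\alpha=1$.

For $w=(u,s)\in R^m\times R^n$ put $X(w)=Au+s$. We call $u$ the intensity, $s$ the surplus and $X(w)$ the stock. The coordinates of $w$ are indexed by a set $I$ with $m+n$ elements. A *program with supply* $\{f_t\}_{t\ge0}\subset R^n_+$ is a sequence $w_t=(u_t,s_t)\ge0$ such that
$$X(w_t)=Bu_{t-1}+f_t,\quad t\ge0,\qquad u_{-1}=0.\tag{2.1}$$
It is a *program from* $z$ if $f=(z,0,0,\dots)$. A sequence of any sign is called a *solution* if $X(w_t)=Bu_{t-1}$ wherever both sides are defined.

Programs can be added and multiplied by positive numbers. They can also be spliced. If the stock of a program at time $t$ is at least $X(w'_t)$, where $w'$ is a nonnegative solution, then the program can continue along $w'$, the excess being added to the surplus at time $t$. Put
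$$\mathcal R_T(x)=\{z\ge0:\ z\le X(w_T)\text{ for some program }w\text{ from }x\}.$$
This set is compact and convex. By (A1) and (A2), some program from $x$ has strictly positive stocks at all times.

In terms of generating series, (2.1) reads $R(\zeta)W(\zeta)=f(\zeta)$, where
$$R(\zeta)=(A-\zeta B,\ I_n).$$
For $0<\zeta<1$ set $D(\zeta)=\{W\ge0:\ R(\zeta)W=x\}$. The following result is proved in Section 3.

**Proposition 2.1.** *There are integers $d_i\ge0$, $i\in I$, not all zero and independent of $x\gg0$, such that*
$$\max\{W_i:\ W\in D(\zeta)\}\asymp(1-\zeta)^{-d_i}\quad\text{as }\zeta\uparrow1.$$
*Put $k=\max_i d_i-1$ and $J=\{i:\ d_i=k+1\}$. There is a constant solution $\widehat w=(\widehat u,\widehat s)\ge0$ whose support is $J$.*

Set $\widehat x=X(\widehat w)$. Denote by $\Sigma$ the finite set consisting of $1$ and of the zeros of modulus one of those minors of $A-\zeta B$ which do not vanish identically. It is closed under conjugation. Let $\Gamma$ be the multiplicative group generated by $\Sigma$. Put $g=(\mu)_{\mu\in\Sigma}$ and let $G$ be the closure of $\{g^t:\ t\in Z\}$. This is a compact group, and each of its points is a limit of $g^T$ along a sequence $T\to+\infty$.

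An *objective* is a continuous, nondecreasing function $\phi:R^n_+\to R_+$ which is positively homogeneous of degree one and satisfies $\phi(\widehat x)>0$. Every linear function with positive coefficients is an objective. Put $V_T=\max\{\phi(z):\ z\in\mathcal R_T(x)\}$.

The next two theorems are proved in Section 6.

**Theorem 2.2.** *There are compact convex sets $K(h)\ne\{0\}$, depending continuously on $h\in G$, such that the Hausdorff distance between $T^{-k}\mathcal R_T(x)$ and $K(g^T)$ tends to zero as $T\to\infty$. For every objective,*
$$V_T=T^k\big(\Psi(g^T)+o(1)\big),$$
*where $\Psi(h)=\max_{K(h)}\phi$ is continuous and positive.*

A *turnpike* is a real solution of the form $P_t=\sum_\mu\mu^{-t}P^\mu(t)$, where $\mu$ runs over a finite subset of $\Gamma$ and $P^\mu_i$ is a polynomial of degree less than $d_i$, such that $P_t\ge0$ for large $t$ and $\liminf_{t\to\infty} t^{-k}\|P_t\|>0$.

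**Theorem 2.3.** *Let $\epsilon>0$. There are a natural number $L$ and a finite set $\mathcal P$ of turnpikes with the following property. For each $T\ge2L$ and each $z\in\mathcal R_T(x)$ there are $P\in\mathcal P$ and a program $w$ from $x$ such that $X(w_T)\ge z-\epsilon T^k\mathbf 1$ and*
$$w_t\ge P_t,\quad\|w_t-P_t\|\le\epsilon\|P_t\|,\quad t=L,\dots,T-L.\tag{2.2}$$
*If $\Sigma=\{1\}$ and $\phi$ is an objective, then there are $L$ and a single polynomial turnpike $P$ such that for each $T\ge2L$ some program from $x$ satisfies (2.2) and $\phi(X(w_T))\ge(1-\epsilon)V_T$.*

If $\Sigma=\{1\}$, the sets $T^{-k}\mathcal R_T(x)$ converge, and the direction of a turnpike tends to a von Neumann ray. This case is the usual one. Passing from $B$ to $B+\theta A$ adds $\theta$ to $\alpha$ and to every zero $\lambda$ of a minor of $\lambda A-B$. For $\lambda\ne\alpha$ the equation $|\lambda+\theta|=\alpha+\theta$ has at most one solution. Hence $\Sigma=\{1\}$ for all but finitely many $\theta\ge0$.

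**Example 2.4.** Every $k$ occurs, together with an irrational frequency. Let $O$ be the rotation of $R^3$ about $\mathbf 1$ by an irrational multiple of $\pi$. Let $E$ be the nilpotent shift of $R^{p+1}$, and put
$$A=I_{p+1}\otimes(I_3+\mathbf 1\mathbf 1^{\top}),\quad M=(I_{p+1}+E)\otimes O,\quad B=MA\ge0.$$
The stock of a program from $x$ at time $T$ is $M^Tx-\sum_{t<T}M^{T-t}s_t$. Moreover $\mathbf 1^\top M^r\gg0$, and $\|M^rs\|\le C\,\mathbf 1\cdot M^rs$ for $s\ge0$. If the blocks of $x$ are close to $\mathbf 1$, then $M^tx$ is feasible. It is then the only optimal trajectory for $\phi(z)=\mathbf 1\cdot z$, and nearly optimal terminal stocks are close to it. Its last block is $\binom tpO^tx^{(0)}+o(t^p)$, where $x^{(0)}$ is the first block of $x$. Thus $\alpha=1$ and $k=p$, and $K$ is not constant if $x^{(0)}$ is not a multiple of $\mathbf 1$.

The finiteness of the set of processes is essential. The concave technology $(z_1,z_2)\mapsto(z_1,z_2+z_1^\beta z_2^{1-\beta})$, $0<\beta<1$, grows like $T^{1/\beta}$.

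Below, $C$ and $c$ denote positive constants which depend only on $A,B,x$, unless stated otherwise.

## 3. Proof of Proposition 2.1 and auxiliary results

*Proof of Proposition 2.1.* A nonzero recession direction of $D(\zeta)$ would give $U\ge0$, $U\ne0$ with $AU\le\zeta BU$, contrary to $\alpha=1$. Hence $D(\zeta)$ is compact.

Consider the maximization of a fixed linear function on $D(\zeta)$. The basis determinants, basic solutions and reduced costs are finitely many rational functions of $\zeta$, so their signs are constant on an interval $(\zeta_0,1)$. One basis is therefore optimal on the whole interval. It gives primal and dual optimal solutions which are rational in $\zeta$.

Every small $U\ge0$ is feasible with surplus at least $x/2$. Thus $\max W_i$ is a rational function bounded away from zero, which defines $d_i\ge0$. The maxima are homogeneous and nondecreasing in $x$, so $d_i$ does not depend on $x\gg0$. If $u\ge0$, $u\ne0$ and $Bu\ge Au$, then $U=cu/(1-\zeta)$ is feasible. Hence $k\ge0$.

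Let $W^0(\zeta)$ be the average of the rational maximizers of the coordinates. Then $(1-\zeta)^{d_i}W^0_i$ has a positive limit for each $i$. Let $W^1$ be the principal part of $W^0$ at $\zeta=1$. The function $RW^1=x-R(W^0-W^1)$ has no finite pole, so it is a polynomial. The Taylor coefficients of $W^1$ at zero are polynomials in $t$. They satisfy $X(w_t)=Bu_{t-1}$ for large $t$, and hence for all $t$. After a translation of time and a rescaling we obtain a polynomial solution $\bar w$ such that $X(\bar w_0)\le x$ and, for $t\ge0$,
$$\bar w_{t,i}\asymp(1+t)^{d_i-1}\ \text{ if }d_i\ge1,\qquad\bar w_{t,i}=0\ \text{ if }d_i=0.\tag{3.1}$$
Let $\widehat w$ be its coefficient of $t^k$. Proposition 2.1 is proved. □

Let $k_i$ be the degree of the polynomial $X(\bar w_t)_i$, with $k_i=-1$ if it vanishes. The good $i$ is called *persistent* if $k_i\ge0$ and *transient* otherwise. An index in $I$ *touches* a good if it is the surplus of this good or a process which uses or produces it. Since $X(\bar w_t)=A\bar u_t+\bar s_t=B\bar u_{t-1}$ involves no cancellation,
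$$d_j\le k_i+1\quad\text{whenever }j\text{ touches the good }i.\tag{3.2}$$
In particular, transient goods are touched only by indices with $d_j=0$.

**Lemma 3.1.** *Let $w$ be a program with supply $f$ and let $|f|=\sum_t\|f_t\|$. Then for all $T\ge0$ and $i\in I$,*
$$\sum_{t\le T}w_{t,i}\le C|f|(1+T)^{d_i},\tag{3.3}$$
$$\|w_T\|\le C|f|(1+T)^k.\tag{3.4}$$

*Proof.* The vector $W=\sum_{t\le T}\zeta^tw_t$ satisfies $R(\zeta)W\le C|f|x$. After an increase of its surplus it belongs to $C|f|D(\zeta)$. Taking $\zeta=1-1/(T+T_0)$ with a large fixed $T_0$ gives (3.3).

Let $q(\zeta)$ be a rational dual solution of the problem $\mathbf 1\cdot W\to\max$ on $D(\zeta)$. Then $qR\ge\mathbf 1$, in particular $q\ge\mathbf 1$, and $q\cdot x=O((1-\zeta)^{-k-1})$. Multiply $q$ by a polynomial which equals one at $\zeta=1$ and removes all other finite poles. The entries of $qR$ take the form
$$p_i(\zeta)(1-\zeta)^{-b_i},\qquad p_i\text{ a polynomial},\quad p_i(1)>0,\quad0\le b_i\le k+1.$$
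Such functions act on two-sided sequences which decay geometrically at $-\infty$: $\zeta$ is the delay and $(1-\zeta)^{-1}$ is summation over the past. Apply them to $\{\theta^{|r|}\}_{r\in Z}$. If $\theta<1$ is close to one, each $p_i$ maps this sequence to a positive summable sequence. Hence $q(\zeta)$ maps it to a sequence $q_r$ with
$$q_r\gg0,\quad q_rA\ge q_{r-1}B,\quad\|q_r\|\le C(1+r)^k\qquad(r\ge0).$$
By (2.1), $q_0\cdot X(w_T)\le\sum_{t\le T}q_{T-t}\cdot f_t$. By (A1), $\|w_T\|\le C\|X(w_T)\|$. This gives (3.4). Lemma 3.1 is proved. □

We may follow $\bar w$ and discard the whole stock at time $T$. Therefore (3.3) implies that
$$d_j\ge k_i\quad\text{if }j\text{ is the surplus of the good }i.\tag{3.5}$$

Denote by $\sigma$ the shift, $(\sigma y)_t=y_{t+1}$.

**Lemma 3.2.** *Let $M(\sigma)$ be a submatrix of $R(\sigma^{-1})$ or of $R(\sigma)^\top$, and let $\mathcal B$ be the space of bounded two-sided complex sequences with $My=0$. There are Laurent polynomial matrices $N,F,H_\mu$ $(\mu\in\Sigma)$ in $\sigma$, with $N$ and $F$ real, such that $MN=0$ and for all $y\in\mathcal B$,*
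$$y=NFy+\sum_{\mu\in\Sigma}H_\mu y,\qquad H_\mu y\in\mathcal B,\qquad\sigma H_\mu y=\mu H_\mu y.$$

*Proof.* Write the Smith form $M=M_1\Delta M_2$ over $R[\sigma,\sigma^{-1}]$. Some coordinates of $M_2y$ are free. Each of the others solves a scalar recurrence whose characteristic zeros of modulus one lie in $\Sigma$. Being bounded on $Z$, it is a combination of the sequences $\mu^t$, $\mu\in\Sigma$. Let $F$ consist of the rows of $M_2$, and $N$ of the columns of $M_2^{-1}$, which correspond to the free coordinates. Put $H_\mu=l_\mu(\sigma)(\mathrm{Id}-NF)$, where $l_\mu$ are the Lagrange interpolation polynomials of $\Sigma$. Lemma 3.2 is proved. □

For $\eta>0$, an *$\eta$-kernel* is a finite sum
$$\kappa(t)=\sum_{\mu\in\Gamma}\kappa_\mu\mu^{-t}\ge0,\qquad\kappa_1=1,\quad\kappa_{\bar\mu}=\kappa_\mu,\quad|1-\kappa_\mu|\le\eta\ \text{ for }\mu\in\Sigma.$$
To construct one, take a finite set $\Phi\subset\Gamma$ with $\mathrm{Card}(\Phi\cap\mu\Phi)\ge(1-\eta)\mathrm{Card}(\Phi)$ for $\mu\in\Sigma$. A large box in the finitely generated abelian group $\Gamma$ will do. Then put $\kappa(t)=|\sum_{\nu\in\Phi}\nu^t|^2/\mathrm{Card}(\Phi)$.

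## 4. Auxiliary results on prices

For a sequence $p_t$ of row vectors put $p_t^*=(p_tA-p_{t+1}B,\ p_t)$. Every program satisfies
$$p_t\cdot X(w_t)=\sum_{r=0}^tp_r\cdot f_r-\sum_{r=0}^{t-1}p_r^*\cdot w_r.\tag{4.1}$$
A *price path* is a sequence $\{\pi_t\}_{t\ge0}$ with $\pi_t^*\ge0$ and $\pi_0\cdot x=1$. The value $\pi_t\cdot X(w_t)$ is nonincreasing along every nonnegative solution.

**Lemma 4.1.** *Let $P$ be a solution which is nonnegative for large $t$, and let $\beta>0$. Assume that $\lim_t\pi_t\cdot X(P_t)<\beta$ for every price path. Then $X(P_L)\in\mathcal R_L(\beta x)$ for arbitrarily large $L$.*

*Proof.* Assume the contrary. By the Farkas lemma, for all large $L$ there are $\pi^L_0,\dots,\pi^L_L\ge0$ such that $\pi^L_tA\ge\pi^L_{t+1}B$ and $\pi_L^L\cdot X(P_L)>\beta\pi_0^L\cdot x$. Pairing with a program whose stocks are strictly positive gives $\|\pi_t^L\|\le C_t\,\pi_0^L\cdot x$, with $C_t$ independent of $L$. So we may normalize $\pi_0^L\cdot x=1$ and pass to a pointwise limit $\pi$. By monotonicity, $\pi_t\cdot X(P_t)\ge\beta$ for all large $t$. This contradiction proves Lemma 4.1. □

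Let $\pi$ be a price path. Define $\pi^+$ by setting the prices of transient goods equal to zero, and put $\pi^-=\pi-\pi^+$. Equation (4.1) for $\bar w$, together with (3.1), gives
$$\|\pi_t^+\|\le C,\qquad\sum_t(1+t)^{d_j-1}\pi^*_{t,j}\le C\quad\text{if }d_j\ge1.\tag{4.2}$$
Denote by $\mathcal M$ the limit of the averages $T^{-1}\sum_{t<T}$ along a fixed free ultrafilter. By (3.5), (4.2) and Kronecker's lemma,
$$T^{-1}\sum_{t<T}(1+t)^{k_i}\pi_{t,i}\to0\quad\text{if }k_i\ge1.\tag{4.3}$$
Given an $\eta$-kernel, define the averaged prices
$$\bar\pi_r=\mathcal M_t\big[\kappa(t-r)\pi_t^+\big]\ge0,\quad r\in Z.$$
They are bounded by $C$ and vanish on the goods with $k_i\ne0$.

The *error* of a program with supply $f$ is $\|f_0-x\|+\sum_{t\ge1}\|f_t\|$. The next lemma shows that averaging the prices hardly increases the long-run value of a program.

**Lemma 4.2.** *Let $w^\ell$ be programs whose errors tend to zero. Then the numbers $\bar\pi_r\cdot X(w_r^\ell)$ are bounded and*
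$$\limsup_{\ell,r\to\infty}\bar\pi_r\cdot X(w_r^\ell)\le1+C\eta.$$

*Proof.* Let $\mathcal B^*$ be the space of bounded two-sided sequences $p$ which vanish on transient goods and satisfy $p^*_{t,j}=0$ whenever $d_j\ge1$. By (3.2) and (4.2), it contains $\bar\pi$ and every pointwise limit of $\sigma^t\pi^+$ as $t\to\infty$. Boundedness now follows from (3.3) and (4.1).

Pass to a subsequence along which the upper limit is attained at times $r_\ell\to\infty$ and $w^\ell$ converges pointwise to a program $w$ from $x$.

*Step 1: the limit program.* The coordinates of $w$ with $d_j=0$ are summable. By (4.1), for $p\in\mathcal B^*$,
$$|p_t\cdot X(w_t)-\Lambda(p)|\le o(1)\sup_r\|p_r\|\quad(t\to\infty),\tag{4.4}$$
where $o(1)$ does not depend on $p$, and $\Lambda(p)=\sum_{r\ge0}p_r\cdot b_r$ with $\sum\|b_r\|\le C$.

Apply Lemma 3.2 to $\mathcal B^*$. By (4.4), $\Lambda(N\xi)=0$ for finitely supported $\xi$. Since $b$ is summable, the same holds for bounded $\xi$. Hence
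$$\Lambda(p)=\sum_{\mu\in\Sigma}(H_\mu p)_0\cdot b(\mu),\qquad b(\mu)=\sum_r\mu^rb_r.\tag{4.5}$$
Extend $\pi^+$ by zero to negative times and put
$$\psi(t)=\sum_{\mu\in\Sigma}\mu^{-t}(H_\mu\pi^+)_t\cdot b(\mu).$$
Suppose that $\sigma^t\pi^+\to p$ along a sequence $t\to\infty$. Along it, (4.4) and (4.5) give
$$\psi(t)=\Lambda(\sigma^{-t}p)+o(1)=p_0\cdot X(w_t)+o(1).$$
We also have $p_0\le(1+o(1))\pi_t$ coordinatewise, and $\pi_t\cdot X(w_t)\le1$. By compactness, $\limsup_t\operatorname{Re}\psi(t)\le1$.

By the same compactness, $(H_\mu\pi^+)_{t+1}-\mu(H_\mu\pi^+)_t\to0$. So $\mathcal M[\nu^{-t}(H_\mu\pi^+)_t]=0$ for $\nu\in\Gamma\setminus\{\mu\}$, and
$$(H_\mu\bar\pi)_0=\kappa_\mu\,\mathcal M\big[\mu^{-t}(H_\mu\pi^+)_t\big].$$
Together with (4.5) this yields
$$\Lambda(\bar\pi)\le\mathcal M[\operatorname{Re}\psi]+C\eta\le1+C\eta.\tag{4.6}$$

*Step 2: the late use of transient goods.* Choose $n_\ell\le r_\ell$ tending to infinity so slowly that $\sum_{r\le n_\ell}\|w_r^\ell-w_r\|\to0$. Let $\tilde u^\ell$ be the part of the intensity of $w^\ell$ on the processes with $d_j=0$, and set
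$$v_t^\ell=\sum_{n_\ell\le r<r_\ell}\kappa(t-r)\tilde u_r^\ell.$$
The surplus terms in the last sum of (4.1) are nonnegative for $p=\bar\pi$. Hence
$$\bar\pi_{r_\ell}\cdot X(w^\ell_{r_\ell})\le\Lambda(\bar\pi)-\mathcal M\big[(\pi_t^+A-\pi_{t+1}^+B)v_t^\ell\big]+o(1).\tag{4.7}$$
By (3.3), the $v^\ell$ are trigonometric polynomials with fixed frequencies and bounded coefficients. We may assume that they converge uniformly to some $v\ge0$.

Multiply the rows of (2.1) which correspond to transient goods, taken at time $r$, by $\kappa(t+1-r)$ and sum over $n_\ell\le r<r_\ell$. Since $\tilde u^\ell_{n_\ell-1}\to0$ and the errors tend to zero, we get $Av_{t+1}\le Bv_t$ in these rows. Using $\pi_tA\ge\pi_{t+1}B$ we obtain
$$(\pi_t^+A-\pi^+_{t+1}B)v_t\ge\pi^-_{t+1}Bv_t-\pi_t^-Av_t\ge\pi^-_{t+1}Av_{t+1}-\pi_t^-Av_t.$$
The partial sums of the right-hand side are at least $-\pi_0^-Av_0$. So the mean in (4.7) has a nonnegative limit. In view of (4.6), Lemma 4.2 is proved. □

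## 5. An auxiliary result for Theorems 2.2 and 2.3

Let $w^\ell$ be programs whose errors tend to zero and let $T_\ell\to\infty$. We call $(y,h)$ their *limit pair* if
$$T_\ell^{-k}w^\ell_{T_\ell+t}\to y_t\ \text{ for all }t\in Z,\qquad g^{T_\ell}\to h.$$
By Lemma 3.1 a limit pair exists along a subsequence. The sequence $y$ is a nonnegative solution, and
$$\|y_t\|\le C,\qquad\sum_{t\in Z}y_{t,i}\le C\ \text{ if }i\notin J,\qquad y_{t,i}=0\ \text{ if }d_i<k.\tag{5.1}$$

We say that $z\ge0$ is *attainable at $h$ with factor* $\beta\ge0$ if for each $\epsilon>0$ there are a turnpike $P$, a number $L$ and a neighborhood $\mathcal U$ of $h$ with the following property. Whenever $T\ge2L$ and $g^T\in\mathcal U$, some program from $(\beta+\epsilon)x$ satisfies (2.2) and $X(w_T)\ge T^kz$.

**Lemma 5.1.** *Let $(y,h)$ be the limit pair of $(w^\ell,T_\ell)$, and assume that $y$ is supported in $J$.*

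(i) *$X(y_0)$ is attainable at $h$ with factor $1$.*

(ii) *Let $k\ge1$, $t_\ell\le T_\ell$ and $t_\ell/T_\ell\to\tau>0$. Assume that there is a vector $v$ such that $T_\ell^{-k}w^\ell_{t_\ell+t}\to v$ and $v\le y_t$ for all $t\in Z$. Then $X(y_0-v)$ is attainable at $h$ with factor $1-\tau^k$.*

*Proof.* In case (i) put $v=0$ and $\beta=1$. In case (ii) put $\beta=1-\tau^k$. Then $y'=y-v$ is a bounded nonnegative solution supported in $J$. Fix $\epsilon>0$, put $\theta=\epsilon/3$, and take an $\eta$-kernel. How small $\eta$ must be will depend only on $\theta,A,B,x$.

Choose $r_\ell\to\infty$, $r_\ell=o(T_\ell)$, so slowly that the assumed limits are uniform for $|t|\le r_\ell$. For a sequence $\xi$ put
$$\mathcal A_\ell\xi=\frac{k!}{T_\ell^kr_\ell}\sum_{r=0}^{r_\ell-1}(\xi_{T_\ell+r}-\xi_{t_\ell+r}),$$
where the second term is omitted in case (i). Let $\rho_p(t)$ be the coefficient of $\zeta^t$ in $(1-\zeta)^{-p}$, with $\rho_p(t)=0$ for $t<0$. Define the weights
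$$\omega_d^\ell(r)=\mathcal A_\ell\big[\rho_{k+1-d}(\cdot-r)\big],\quad r\ge0.$$
They are nonnegative for $d\le k$, because $\rho_p$ is nondecreasing for $p\ge1$. In both cases, including $k=0$,
$$\omega_1^\ell\ge0,\qquad\sum_r\omega_1^\ell(r)\to\beta,\qquad\max_r\omega^\ell_1(r)\to0.\tag{5.2}$$

*Step 1: construction of the turnpike.* Let $\mu$ be a frequency of $\kappa$ and let $W^\ell$ be the generating series of $w^\ell$. Put
$$Z_i^\ell(\zeta)=(1-\zeta)^{d_i-k-1}W_i^\ell(\mu\zeta).$$
Its coefficient of $\zeta^t$ is at most $C(1+t)^k$ in modulus. This follows from (3.3) if $i\notin J$ and from (3.4) if $i\in J$. Passing to a subsequence, we may assume that the limits
$$c_i^\mu=\lim_\ell\mathcal A_\ell Z_i^\ell=\lim_\ell\sum_r\omega^\ell_{d_i}(r)\mu^rw^\ell_{r,i}$$
exist, where a series is identified with its sequence of coefficients.

In the matrix $R(\mu\zeta)\operatorname{diag}((1-\zeta)^{-d_i})$ choose $n$ columns whose determinant has the least order at $\zeta=1$. Let $Q$ be the inverse of this square submatrix, and put
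$$\widetilde R=Q\,R(\mu\zeta)\operatorname{diag}((1-\zeta)^{-d_i}).$$
The matrix $\widetilde R$ contains an identity submatrix, and by Cramer's rule it is regular at $1$. Its surplus columns show that $Q$ is regular at $1$ too. By (2.1),
$$\widetilde RZ^\ell=(1-\zeta)^{-k-1}Q\,f^\ell(\mu\zeta).$$
Clear the denominators of $\widetilde R$ and $Q$ by a polynomial which equals one at $1$, and apply $\mathcal A_\ell$. A bounded shift changes $\mathcal A_\ell Z^\ell$ by $O(1/r_\ell)$. Also $\rho_{k+1}(t)\sim t^k/k!$, and the errors tend to zero. Therefore
$$\widetilde R(1)c^\mu=\beta Q(1)x.$$

By adjusting the coordinates which correspond to the identity submatrix, we find a rational vector $c(\zeta)$ with $c(1)=c^\mu$ and $\widetilde Rc=\beta Qx$. The vector $W$ with entries $(1-\zeta)^{-d_i}c_i(\zeta)$ satisfies $R(\mu\zeta)W=\beta x$. As in Section 3, its principal part at $1$ gives a polynomial $P^\mu$ such that $\mu^{-t}P^\mu(t)$ is a solution. Here $P^\mu_i=0$ if $d_i=0$, and otherwise
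$$P_i^\mu(t)=c_i^\mu\frac{t^{d_i-1}}{(d_i-1)!}+\text{terms of lower degree}.$$
Define
$$P'_t=\operatorname{Re}\sum_\mu\kappa_\mu\mu^{-t}P^\mu(t),\qquad P=P'+\theta\bar w.$$
The coefficient of $t^{d_i-1}/(d_i-1)!$ in $P'_{t,i}$ is
$$\gamma_i(t)=\sum_\mu\kappa_\mu\mu^{-t}c_i^\mu=\lim_\ell\sum_r\omega^\ell_{d_i}(r)\kappa(t-r)w^\ell_{r,i},\tag{5.3}$$
and this limit is uniform in $t$. It is nonnegative for $i\notin J$.

Along a further subsequence there exists
$$\bar y_t=\lim_\ell\frac1{r_\ell}\sum_{r=0}^{r_\ell-1}\kappa(t-r)y'_r=\lim_\ell\frac1{r_\ell}\sum_{r=0}^{r_\ell-1}\kappa(-r)y'_{t+r}.$$
This is a nonnegative solution supported in $J$, and a trigonometric polynomial with frequencies in $\Gamma$. For $i\in J$ the definition of $c_i^\mu$ gives $\gamma_i(t)=k!\lim_\ell\bar y_{t-T_\ell,i}\ge0$.

By (3.1), $P_t\ge\theta\bar w_t/2$ for large $t$. Thus $P$ is a turnpike. For $\mu\in\Gamma$ the number $\mu^T$ is a continuous function of $g^T$. Hence for every fixed $t$,
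$$T^{-k}P_{T+t}\to\bar y_t+\theta\widehat w\quad\text{as }T\to\infty,\ g^T\to h.\tag{5.4}$$

*Step 2: entering the turnpike.* Let $\pi$ be a price path. By (3.2), $X(P'_t)_i$ vanishes for transient goods and is $O(t^{k_i})$ for persistent ones. By (4.3), only the goods with $k_i=0$ contribute to $\mathcal M[\pi_t\cdot X(P'_t)]$.

Such a good is touched only by indices with $d_j\le1$. Those with $d_j=0$ have bounded sums, by (3.3). So (5.2) and (5.3) give
$$X(P'_t)_i=\lim_\ell\sum_r\omega_1^\ell(r)\kappa(t-r)X(w_r^\ell)_i$$
uniformly in $t$. Lemma 4.2 and (5.2) imply that
$$\mathcal M\big[\pi_t\cdot X(P'_t)\big]=\lim_\ell\sum_r\omega_1^\ell(r)\,\bar\pi_r\cdot X(w^\ell_r)\le\beta(1+C\eta).$$
Therefore $\lim_t\pi_t\cdot X(P_t)\le\beta+C\eta+\theta<\beta+\epsilon$ if $\eta$ is small. By Lemma 4.1, some program from $(\beta+\epsilon)x$ coincides with $P$ from a fixed time on.

*Step 3: leaving the turnpike.* Apply Lemma 3.2 to the columns of $R(\sigma^{-1})$ which belong to $J$. The second formula for $\bar y$ gives $H_\mu\bar y=\kappa_\mu H_\mu y'$. Thus
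$$y'-\bar y=N\xi+e,$$
where $\xi$ is real and bounded, and $e$ is a solution supported in $J$ with $\|e_t\|\le C\eta$. For small $\eta$ we have $|e_t|\le\theta\widehat w/4$ coordinatewise.

Let $\chi:Z\to[0,1]$ vanish for $t\le-2L/3$, equal one for $t\ge-L/3$, and have increments $O(1/L)$. Then
$$y''=\bar y+N(\chi\xi)+\tfrac\theta2\widehat w$$
is a solution supported in $J$. Uniformly in time,
$$y''=(1-\chi)\bar y+\chi y'-\chi e+\tfrac\theta2\widehat w+O(1/L).$$
Fix $L$ larger than the entry time of Step 2 and so large that
$$y''\ge0,\qquad y''_{-L+1}=\bar y_{-L+1}+\tfrac\theta2\widehat w,\qquad y''_0\ge y'_0.$$
By (5.4), $P_{T-L+1}\ge T^ky''_{-L+1}$ if $T$ is large and $g^T$ is close to $h$. The program of Step 2 can then be spliced at time $T-L+1$ with $\{T^ky''_{t-T}\}$. It coincides with $P$ on $[L,T-L]$, and its stock at time $T$ is at least $T^kX(y'_0)$. Lemma 5.1 is proved. □

## 6. Proofs of Theorems 2.2 and 2.3

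Shortly before the end, a program may accumulate large amounts of goods which are negligible on the turnpike. The next two lemmas deal with them.

**Lemma 6.1.** *Let $(y,h)$ be a limit pair and let $\mathbf 1_y$ be the indicator vector of the goods which occur in some $X(y_t)$. There is $c_y>0$ such that $c_yT^k\mathbf 1_y\in\mathcal R_T(x)$ for all large $T$.*

*Proof.* Here the constants may depend on $y$. Shifts of $y$ also belong to limit pairs. By convexity it is therefore enough to show that $cT^kX(y_0)\in\mathcal R_T(x)$ for all large $T$.

Let $v\in R^m_+$ be the sum over $t\in Z$ of the intensities of $y_t$ outside $J$. By (5.1), there is an integer $r\in[T/4,T/2]$ such that the coordinates of $y_{-r-1}$ outside $J$ are at most $C/T$. Hence
$$X(y_{-r})\le C(\widehat x+T^{-1}Bv).$$
It suffices to reach $cT^k(\widehat x+T^{-1}Bv)$ at time $T-r$, since we can then follow a multiple of $y$.

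If $k\ge1$, the processes in the support of $v$ have $d_j=k$, by (5.1). Then the program $\bar w$ reaches this stock.

Let $k=0$. Summing the balance equations of $y$ over $Z$ gives $Av\le Bv$ on transient goods. The vector $\widehat x$ is positive on persistent goods. Consequently, for large $C_1$ the intensities
$$u_t=T^{-1}v+C_1(1-t/T)\widehat u,\quad0\le t\le T,$$
satisfy $Au_{t+1}\le Bu_t$ and $Au_0\le Cx$. A fixed multiple of them gives the required stock at time $T-r\le3T/4$. Lemma 6.1 is proved. □

Let $(y,h)$ be a limit pair. Choose $r_j\to\infty$ such that $\sigma^{-r_j}y\to\tilde y$ pointwise and $hg^{-r_j}\to\tilde h$. By (5.1), $\tilde y$ is supported in $J$. By diagonalization, $(\tilde y,\tilde h)$ is the limit pair of a subsequence of the same programs, at times $T_{\ell_j}-r_j\sim T_{\ell_j}$. We call it a *predecessor* of $(y,h)$.

**Lemma 6.2.** *If $X(\tilde y_0)$ is attainable at $\tilde h$ with factor $\beta$, then $X(y_0)$ is attainable at $h$ with factor $\beta$.*

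*Proof.* Given $\epsilon>0$, take $P,L,\mathcal U$ for $X(\tilde y_0)$. Let $0<\epsilon'\le\epsilon$. Fix $r=r_j$ so large that $hg^{-r}$ is an interior point of $\mathcal U$ and
$$X(y_{-r})\le X(\tilde y_0)+\epsilon'c_y\mathbf 1_y.$$
Let $T$ be large and $g^T$ close to $h$. For the horizon $T-r$, take the program which attains $X(\tilde y_0)$ and add $\epsilon'$ times the program of Lemma 6.1. The sum has stock at least $(T-r)^kX(y_{-r})$ at time $T-r$. Continuing along a multiple of $y$, we reach $(T-r)^kX(y_0)$ at time $T$.

By (3.4), the added program has norm at most $C\epsilon'(1+t)^k$. If $\epsilon'$ is small, this is at most $\epsilon\|P_t\|$ for large $t$. So (2.2) holds with $2\epsilon$ and a larger $L$. Finally, multiply the program and $P$ by $1+\epsilon$ to replace $(T-r)^k$ by $T^k$. Since $\epsilon$ is arbitrary, Lemma 6.2 is proved. □

*Proof of Theorem 2.2.* Let $K(h)$ be the set of all limits of $T_\ell^{-k}z_\ell$, where $z_\ell\in\mathcal R_{T_\ell}(x)$, $T_\ell\to\infty$ and $g^{T_\ell}\to h$. It contains $\widehat x$. Each of its points is majorized by $X(y_0)$ for some limit pair $(y,h)$. Apply Lemma 5.1(i) to a predecessor of this pair and then use Lemma 6.2. We obtain that
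$$\text{every point of }K(h)\text{ is attainable at }h\text{ with factor }1.\tag{6.1}$$
Thus the upper and the lower limit of the uniformly bounded convex sets $T^{-k}\mathcal R_T(x)$, as $T\to\infty$ and $g^T\to h$, both equal $K(h)$. So these sets converge to $K(h)$ in the Hausdorff metric.

Given $\epsilon>0$, there is therefore an open neighborhood $\mathcal U$ of $h$ such that $T^{-k}\mathcal R_T(x)$ is within $\epsilon$ of $K(h)$ for all large $T$ with $g^T\in\mathcal U$. It follows that $K(h')$ is within $\epsilon$ of $K(h)$ for $h'\in\mathcal U$, so $K$ is continuous. A finite cover of $G$ by such neighborhoods gives the asserted convergence. The formula for $V_T$ follows, with $\Psi\ge\phi(\widehat x)>0$. Theorem 2.2 is proved. □

*Proof of Theorem 2.3.* Let $z\in K(h)$. Use (6.1) with a small $\epsilon'$, and divide the programs and the turnpike by $1+\epsilon'$. We get one turnpike which has the required property for all large $T$ and all $z'\in\mathcal R_T(x)$ such that $(g^T,T^{-k}z')$ lies in a neighborhood of $(h,z)$.

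The graph of $K$ is compact, so finitely many such neighborhoods cover it. By Theorem 2.2 they contain all the points $(g^T,T^{-k}z')$ with large $T$. If $\Sigma=\{1\}$, then $G$ is a point, and it suffices to apply (6.1) to one maximizer of $\phi$ on $K$. Theorem 2.3 is proved. □

## 7. Stability of the turnpike phenomenon

Define the *turnpike set*
$$\Omega=\{y_0:\ \{y_t\}_{t\in Z}\text{ is a bounded nonnegative solution supported in }J\}.$$
It is a convex cone which contains $\widehat w$ and depends only on $A$ and $B$.

Fix an objective $\phi$. A program is called *$(\delta,T)$-optimal* if its error is at most $\delta$ and $\phi(X(w_T))\ge(1-\delta)V_T$. The supplies represent arbitrary gains caused by a perturbation of the dynamics. Losses are absorbed by the surplus.

**Theorem 7.1.** *Let $\epsilon\in(0,1)$. There are $\delta,c_0>0$ and a natural number $L$ such that the following assertions hold for each $T\ge L$ and each $(\delta,T)$-optimal program $w$.*

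(a) *The inequality $\|w_t\|\ge c_0T^k$ holds for all $t\in[\epsilon T,T]$, and*
$$\operatorname{dist}(w_t,\Omega)\le\epsilon\|w_t\|$$
*holds for all but at most $L$ of these $t$.*

(b) *If $\Omega$ is a ray, then*
$$\|w_t-\lambda t^k\widehat w\|\le\epsilon t^k\quad\text{for all }t\in[\epsilon T,T-L],$$
*where $\lambda>0$ depends neither on $\phi$ nor on $\epsilon$.*

Some hypothesis is needed in (b). Suppose that a machine reproduces itself and makes one unit of either of two durable goods, and that $\phi$ is the minimum of their amounts. Then optimal programs can make these goods in any order.

The theorem covers relative perturbations $f_0=x$, $\|f_t\|\le\delta'\|X(w_{t-1})\|$ for $1\le t\le T$, provided that $\delta'T^{k+1}$ is small. Indeed, by (3.4) the error $e$ accumulated up to time $T$ satisfies $e\le C\delta'T^{k+1}(\|x\|+e)$.

The exponent $k+1$ cannot be lowered. Take $A=I_{k+1}$ and $B=I_{k+1}+E$, with $E$ the nilpotent shift, and supply the first good at $\delta'$ times the stock of the last one. This increases the last stock at time $t$ by at least $c\delta't^{2k+1}$ for large $t$. In the same model with $k\ge1$, a $(\delta,T)$-optimal program may hold its stock constant for $c\delta T$ periods. So $\epsilon T$ cannot be replaced by a constant in (b).

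## 8. Proof of Theorem 7.1

Consider $(\delta_\ell,T_\ell)$-optimal programs $w^\ell$ with $\delta_\ell\to0$ and $T_\ell\to\infty$, and times $t_\ell\in[\epsilon T_\ell,T_\ell]$. Passing to a subsequence, we may assume that $t_\ell/T_\ell\to\tau>0$ and that the limit pair $(y,h)$ exists. Let $(\tilde y,\tilde h)$ be a predecessor of it.

We have $\phi(X(y_0))\ge\Psi(h)>0$. A point attainable at $h$ with factor $\beta$ lies in $\beta K(h)$. Hence, by Lemma 6.2,
$$X(\tilde y_0)\text{ is not attainable at }\tilde h\text{ with a factor less than }1.\tag{8.1}$$
If $T_\ell-t_\ell\to\infty$, the times which define the predecessor can be chosen so that their distance after $t_\ell$ also tends to infinity.

*Proof of (a).* If the lower bound fails, we can choose the sequences above so that $T_\ell^{-k}w^\ell_{t_\ell}\to0$. Apply (3.4) to the programs restarted at $t_\ell$. If $k=0$, this gives $y_0=0$, a contradiction.

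Let $k\ge1$. Then it gives $T_\ell^{-k}w^\ell_{t_\ell+t}\to0$ for each $t\ge0$, so $T_\ell-t_\ell\to\infty$. After increasing $t_\ell$ by a slowly growing amount, this convergence holds for each $t\in Z$. Lemma 5.1(ii) with $v=0$ shows that $X(\tilde y_0)$ is attainable at $\tilde h$ with factor $1-\tau^k$. This contradicts (8.1) and proves the lower bound.

By compactness there are a natural number $r$ and $\delta_1>0$ with the following property. Suppose that a nonnegative sequence on $[-r,r]$ is bounded by $C$, satisfies the balance equations up to $\delta_1$, and has all coordinates outside $J$ at most $\delta_1$. Then its middle term is within $\epsilon c_0$ of $\Omega$.

Let $\delta\le\min\{1,\delta_1\}$ and let $T$ be large. By Lemma 3.1, the sequences $\{T^{-k}w_{t+j}\}_{j=-r}^{r}$ satisfy these hypotheses for all $t\in[\epsilon T,T]$, with at most $(2r+1)C/\delta_1$ exceptions. This proves (a).

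*Proof of (b).* Since $\Omega=R_+\widehat w$, every bounded nonnegative two-sided solution supported in $J$ is a constant multiple of $\widehat w$. Put
$$\lambda=\max\{\lambda':\ \lambda'\widehat x\in K(h)\}\ge1.$$
A multiple of $\widehat x$ can be kept for any number of periods, and $K$ is continuous. Hence $\lambda$ does not depend on $h$.

Assume that (b) fails at times $t_\ell$ with $T_\ell-t_\ell\to\infty$. We may assume that $T_\ell^{-k}w^\ell_{t_\ell+t}\to y'_t$ for all $t$. Then $y'_0\ne\tau^k\lambda\widehat w$.

We have $\tilde y=\lambda_1\widehat w$ with $\lambda_1\le\lambda$. By (6.1), $X(\tilde y_0)$ is attainable with any factor greater than $\lambda_1/\lambda$. So (8.1) gives $\lambda_1=\lambda$.

Every limit of the shifts of $y'$ at $\pm\infty$ has the form $\lambda'\widehat w$. We claim that $\lambda'=\tau^k\lambda$. By diagonalization we may realize $\lambda'\widehat w$ and $\tilde y$ along the same subsequence of programs, at times $t'_\ell$ and $T'_\ell$ with $t'_\ell/T'_\ell\to\tau$ and $T'_\ell-t'_\ell\to\infty$. The definition of $K$, applied at the times $t'_\ell$, gives $\lambda'\le\tau^k\lambda$.

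If $k\ge1$, Lemma 5.1(ii) gives $\lambda-\lambda'\le(1-\tau^k)\lambda$, which proves the claim.

Let $k=0$ and suppose that $\lambda'<\lambda$. Mix a program which nearly reaches $\lambda\widehat x$ with one whose stocks are strictly positive. We obtain a fixed time $L_0$, a number $\beta>1$ and $z\in\mathcal R_{L_0}(x)$ with $z\gg\beta\lambda'\widehat x$. For large $\ell$ we can continue from $z$ along $\{\beta w^\ell_t\}_{t\ge t'_\ell}$. The errors of the resulting programs tend to zero, and their stocks at the times $L_0+T'_\ell-t'_\ell$ tend to $\beta\lambda\widehat x$. By Lemma 5.1(i), this contradicts the definition of $\lambda$. The claim is proved.

Thus $y'_t\to\tau^k\lambda\widehat w$ as $t\to\pm\infty$. Let $v$ be the sum over $Z$ of the parts of $y'_t$ outside $J$. Summing the balance equations gives
$$R(1)\sum_{-r<t\le r}y'_t\to0\quad\text{as }r\to\infty.$$
Hence $R(1)v$ lies in the span of the columns of $R(1)$ which belong to $J$. After adding a large multiple of $\widehat w$, we obtain a constant solution $v'\ge0$ which coincides with $v$ outside $J$.

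Every good in $X(v')$ occurs in $\widehat x$ or in some $X(y'_t)$. By Lemma 6.1, $cT^kX(v')\in\mathcal R_T(x)$ for some $c>0$ and all large $T$. Follow $cT^kv'$ for another $T$ periods. By (3.3), $cT^{k+1}v'_i\le CT^k$ for $i\notin J$. Therefore $v=0$.

So $y'$ is supported in $J$. It is then constant and equal to $\tau^k\lambda\widehat w$. This contradiction completes the proof of Theorem 7.1. □

## References

[1] A. S. Besicovitch, *Almost Periodic Functions*, Cambridge University Press, 1932.

[2] R. Dorfman, P. A. Samuelson and R. M. Solow, *Linear Programming and Economic Analysis*, McGraw-Hill, New York, 1958.

[3] G. H. Hardy, *Divergent Series*, Clarendon Press, Oxford, 1949.

[4] R. G. Jeroslow, *Asymptotic linear programming*, Oper. Res. **21** (1973), 1128–1141.

[5] J. G. Kemeny, O. Morgenstern and G. L. Thompson, *A generalization of the von Neumann model of an expanding economy*, Econometrica **24** (1956), 115–135.

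[6] J. Leike and M. Heizmann, *Geometric nontermination arguments*, arXiv:1609.05207.

[7] V. L. Makarov and A. M. Rubinov, *Mathematical Theory of Economic Dynamics and Equilibria*, Springer, New York, 1977.

[8] L. W. McKenzie, *Turnpike theorems for a generalized Leontief model*, Econometrica **31** (1963), 165–180.

[9] M. Morishima, *Proof of a turnpike theorem: the "no joint production" case*, Rev. Econom. Stud. **28** (1961), 89–97.

[10] J. von Neumann, *A model of general economic equilibrium*, Rev. Econom. Stud. **13** (1945), 1–9.

[11] H. Nikaidô, *Persistence of continual growth near the von Neumann ray: a strong version of the Radner turnpike theorem*, Econometrica **32** (1964), 151–162.

[12] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, New York, 1998.

[13] R. Radner, *Paths of economic growth that are optimal with regard only to final states: a turnpike theorem*, Rev. Econom. Stud. **28** (1961), 98–104.

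[14] U. G. Rothblum and P. Whittle, *Growth optimality for branching Markov decision chains*, Math. Oper. Res. **7** (1982), 582–601.

[15] A. M. Rubinov, *Turnpike sets in discrete disperse dynamical systems*, Sib. Math. J. **21** (1980), 136–146.

[16] J. Sun and L. Yuan, *Partial exponential turnpike phenomenon in linear-convex optimal control*, arXiv:2602.07476.

[17] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.

[18] A. F. Veinott, *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. **40** (1969), 1635–1660.

[19] A. J. Zaslavski, *Turnpike phenomenon and its stability for discrete-time optimal control problems with a Lyapunov function*, Pure Appl. Funct. Anal. **8** (2023), 373–403.

[20] W. H. M. Zijm, *Asymptotic expansions for dynamic programming recursions with general nonnegative matrices*, J. Optim. Theory Appl. **54** (1987), 157–191.

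[21] *On the termination of linear constraint loops*, preprint, arXiv:2612.20477.

[22] *Termination is decidable for linear constraint loops over the reals*, preprint, arXiv:2612.11770.
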